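# A RANDOMIZED RELAXED GREEDY ALGORITHM IN HILBERT SPACE AND CONVERGENCE RATES BEYOND $1/\sqrt n$ FOR REGRESSION AND NEURAL NETWORK TRAINING

Claude

*Autonomous unpublished manuscript*

The $O(1/\sqrt n)$ rate of Jones for relaxed greedy approximation is improved without changing the order of the work per stage. Each stage consists of one search of the dictionary, one convex combination and a bounded number of vector operations. Up to logarithmic factors, the root mean square error is $n^{-2s/(2s+1)}$ when the symmetric convex hull of the dictionary has entropy numbers $O(m^{-s})$ with $s>1/2$, and $\sqrt D/n$ when the dictionary spans $D$ dimensions. The algorithm is not told $s$, and the target may be any point of the closed convex hull. For band-limited regression functions the resulting rate is best possible within a logarithmic factor.

*Key words and phrases.* Greedy expansion, relaxed algorithm, metric entropy, neural network.

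## 1. Introduction

Let $\mathscr G$ be a subset of the unit ball of a real Hilbert space $H$, and let $\bar f$ belong to its closed convex hull. Our subject is the error $e_n=\|f_n-\bar f\|$ of approximations built by the rule

$$f_n=(1-\alpha_n)f_{n-1}+\alpha_ng_n,\qquad g_n\in\mathscr G,\quad 0\le\alpha_n\le1. \tag{1}$$

Jones [12] proved that the best choice of $\alpha_n$ and $g_n$ at each stage gives $e_n=O(1/\sqrt n)$. Refinements appear in [3] and [4]. The method is cheap, since a stage requires one search of $\mathscr G$ and a few vector operations, and no earlier term is ever refitted. The exponent $1/2$ cannot be raised for arbitrary bounded sets. However, the method may fail to exceed it even on very small sets.

EXAMPLE. This is the zigzagging studied in [6]. In the plane take $\mathscr G=\{(1,1),(-1,1)\}$, $\bar f=(0,1)$ and $f_0=0$. The optimal steps have $\alpha_n<1$, and the error in the second coordinate is $\prod_{k\le n}(1-\alpha_k)$. Convergence therefore forces $\sum\alpha_n=\infty$. Optimality also gives $e_{n-1}^2-e_n^2=\alpha_n^2\|g_n-f_{n-1}\|^2$, so that $\sum_{m<n\le2m}\alpha_n=O(\sqrt m\,e_m)$. Hence $e_n$ is not $O(n^{-1/2-\delta})$ for any $\delta>0$.

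Faster rates have been obtained in three ways.

The first is to add a geometric assumption, for instance that $\bar f$ is an interior point of the hull [7] or that the hull is strongly convex [9]. Neither can hold for a compact hull of infinite dimension; see [2].

The second is to give up (1). Siegel and Xu [19] showed that the orthogonal greedy algorithm has error $O(n^{-s})$ when the symmetric convex hull has entropy numbers $O(m^{-s})$. This was sharpened in [14] and extended in [13]. That algorithm keeps all the selected elements and projects on their span at every stage, and its coefficients need not be bounded in $\ell_1$.

The third is to start from a representation of $\bar f$. When $\bar f$ is the mean of a given finite set in $R^D$, Harvey and Samadi [10] order the points so as to obtain the error $O(\sqrt D\log^{2.5}|\mathscr G|/n)$. They also show that $\sqrt D/n$ is a lower bound for equal weights. The Steinitz theorem of [17] removes the logarithm.

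Here we keep the form (1) and its cost, use no representation of $\bar f$, and assume nothing about its position in the hull. The search is directed by the *time integral* of a noisy residual, and the step length is random. We prove that

$$\mathbb E\,e_n^2\le C(\log 2n)^3\,\frac{1+\Lambda(n)}{n^2},$$

where $C$ is absolute and $\Lambda$ measures the size of the hull. Apart from logarithms, this gives the exponent $2s/(2s+1)>1/2$ for every $s>1/2$, and the error $\sqrt D/n$ in dimension $D$. We know of no earlier method which exceeds the exponent $1/2$ in this generality with an absolutely bounded number of vector operations per stage.

Several ideas are borrowed. The iteration is a velocity jump process of the kind used for sampling in [5] and [15]. The biasing of random steps so as to keep a sum small is the idea of the self-balancing walk [1]. The proof compares a path with its time reversal, as in Crooks [8]. The reversed path is started from Shtarkov's density [18], whose connection with metric entropy is developed in [16].

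## 2. Preliminaries

From now on $\mathscr G$ is compact, and $B$ is the closed convex hull of $\mathscr G\cup(-\mathscr G)$. The letter $C$ denotes absolute constants. A *search* in the direction $y$ returns an element $g(y)$ which maximizes $(y,g)$ over $\mathscr G$, with ties broken by a fixed Borel rule.

The working vectors of the algorithm lie in a finite-dimensional subspace $H_0$, with orthogonal projection $\Pi$. The dimension of $H_0$ enters none of our bounds. If $H$ is finite-dimensional, as it is for data, we take $H_0=H$. Let $Z$ be standard normal in $H_0$, with density $\varphi$, and put $B_0=\Pi B$. Define

$$\Lambda_0(T)=\log\int_{H_0}\max_{b\in TB_0}\varphi(x-b)\,dx=\log\mathbb E\exp\max_{b\in TB_0}\left\{(Z,b)-\tfrac12\|b\|^2\right\}. \tag{2}$$

Let $\Lambda(T)$ be the supremum of $\Lambda_0(T)$ over all $H_0$. It is nondecreasing in $T$.

Let $N(\varepsilon)$ be the least number of balls of radius $\varepsilon$ which cover $B$. Then for every $\varepsilon>0$,

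$$\Lambda(T)\le\log N(\varepsilon)+CT\int_0^\varepsilon\sqrt{\log N(u)}\,du. \tag{3}$$

To see this, cover $B_0$ by $N(\varepsilon)$ compact subsets, each contained in a ball of radius $\varepsilon$. The expectation in (2) is at most the sum of the corresponding expectations for these subsets. For every compact $K\subset H_0$, Vitale [22] gives

$$\mathbb E\exp\max_{b\in K}\{(Z,b)-\tfrac12\|b\|^2\}\le\exp\mathbb E\max_{b\in K}(Z,b).$$

Dudley's entropy bound, applied to each subset, now yields (3).

For $y\in H_0$ put

$$v(y)=\tfrac12\Pi(g(y)-\bar f),\qquad U(y)=(y,v(y)).$$

Then $v(y)\in B_0$ and $\|v(y)\|\le1$. The function $U$ is convex and has $v(y)$ as a subgradient at $y$. Since $\bar f$ is in the closed convex hull of $\mathscr G$, we have $U\ge0$. This is also the starting point of the proof in [12].

The step lengths are governed by a scalar function. For $\tau\ge256$ let $\ell(x)=8\log(1+e^{x/8})$ and

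$$\psi_\pm(x)=\frac{\ell(\pm x-\tau/2)}\tau,\qquad\psi=\psi_+-\psi_-,\qquad\lambda(x)=1-\frac x\tau+\psi(x). \tag{4}$$

Since $\ell(-x)=\ell(x)-x$,

$$\lambda(x)=\frac32-\frac{\ell(x+\tau/2)-\ell(x-\tau/2)}\tau.$$

Thus $\lambda$ is decreasing and takes values in $(1/2,3/2)$. It is a smoothly truncated version of $1-x/\tau$.

DEFINITION. Let the following be mutually independent:

- standard normal vectors $Z_*,Z_0,Z_1,\ldots$ in $H_0$;
- unit exponential variables $X_1,X_2,\ldots$;
- a unit Poisson process $t_1<t_2<\cdots$ on $(1,\infty)$.

Call the time interval $[2^j,2^{j+1})$ *epoch* $j$. During it, use (4) with $\tau=\tau_j=64(j+4)$. The *randomized relaxed algorithm* starts at time 1 with $y=\sqrt{\tau_0}Z_*$ and $f_0=0$, and proceeds as follows.

(i) The vector $y$ moves continuously with velocity $p$. At time $2^j$, $j\ge0$, the velocity is set to $\sqrt{\tau_j}Z_j$.

(ii) At time $t_n$ one search gives $g_n=g(y)$ and $v_n=v(y)$. Put $\xi_n=(p,v_n)$ and determine $w_n>0$ from

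$$\int_0^{w_n}\lambda(\xi_n-u\|v_n\|^2)\,du=X_n. \tag{5}$$

Replace $p$ by $p-w_nv_n$, and apply (1) with $\alpha_n=w_n/(w_1+\cdots+w_n)$.

Between these events the motion is linear, and (5) is a scalar equation. Only the vectors $y$, $p$ and $f_n$ have to be updated. We have

$$\tfrac23X_n\le w_n\le2X_n,\qquad f_n-\bar f=\frac{\sum_{k\le n}w_k(g_k-\bar f)}{\sum_{k\le n}w_k}. \tag{6}$$

If $H$ is infinite-dimensional, we refine $H_0$ from time to time by making independent runs $i=0,1,\ldots$. Run $i$ lasts $n_i=2^{2^i}$ stages. It uses any $H_0$ from which every $g-\bar f$, $g\in\mathscr G$, has distance at most $1/n_i$. Such a subspace exists by compactness. The approximation $f_n$ and the sum of the weights are carried over from run to run, so (1) and (6) hold for all $n$.

## 3. Convergence results

The proof follows the energy $U(y)+\|p\|^2/2$. We shall split its change into a part due to the truncation $\psi$ and a part which can be read from the time reversal. The first lemma shows that the truncation does almost no harm on average.

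LEMMA 1. *Let $x\in R$ and $0\le\nu\le1$. Let $w>0$ satisfy $\mathbb P(w>a)=\exp\{-\int_0^a\lambda(x-u\nu)\,du\}$ for $a\ge0$. Then*

$$\psi(x)-\mathbb E\int_0^w\psi(x-u\nu)\,du\le e^{-\tau/64}.$$

PROOF. We have $0<\ell'\le\ell/8$ and $\ell(x)\le8e^{x/8}$. Consequently

$$\psi_+(x-u\nu)\ge e^{-u/8}\psi_+(x),\qquad\psi_-(x-u\nu)\le e^{u/8}\psi_-(x).$$

Also $\lambda(\tau/4)\le0.76$ and $\lambda(-\tau/4)\ge1.24$. Put

$$I_\pm=\int_0^\infty\mathbb P(w>u)\,\psi_\pm(x-u\nu)\,du.$$

The quantity to be bounded is $(\psi_+(x)-I_+)+(I_--\psi_-(x))$.

If $x\ge3\tau/8$, then $x-u\nu\ge\tau/4$ for $u\le32$, so

$$I_+\ge\psi_+(x)\int_0^{32}e^{-0.885u}\,du\ge\psi_+(x).$$

Otherwise $\psi_+(x)\le(8/\tau)e^{-\tau/64}$.

If $x\le-\tau/4$, then $I_-\le\psi_-(x)/(1.24-1/8)\le\psi_-(x)$. Otherwise, using $\lambda>1/2$,

$$I_-\le\frac83\psi_-(x)\le\frac{64}{3\tau}e^{-\tau/32}.$$

Adding the two bounds proves the lemma. □

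Fix $n$ and write $L=1+\Lambda(n)$, which we may assume finite. The next lemma provides one density which serves for all shifts of the normal law by multiples of elements of $B_0$.

LEMMA 2. *There is a bounded probability density $F$ on $H_0$ such that*

$$F(z+b)\ge e^{-L(1+a/n)}\varphi(z)\qquad\text{for all }z\in H_0,\ a\ge0,\ b\in aB_0.$$

PROOF. The distance from $x$ to $TB_0$ is jointly convex in $x$ and $T\ge0$. The integrand in (2) is therefore jointly log-concave. Since marginals of log-concave functions are log-concave (Prékopa's theorem), $\Lambda_0$ is concave. As $\Lambda_0(0)=0$, we get $\Lambda_0(in)\le i\Lambda_0(n)$ for integers $i\ge1$. Set

$$F(x)=\sum_{i\ge1}2^{-i}e^{-\Lambda_0(in)}\max_{b\in inB_0}\varphi(x-b).$$

This is a bounded density, and the term with $i=\lfloor a/n\rfloor+1$ gives the inequality. □

Now consider the first $n$ stages of a single run. Let $J=\lfloor\log_2t_n\rfloor$, and end epoch $J$ just after the update at $t_n$. For $0\le j\le J$, let $m_j\le2^j$ be the length of epoch $j$. Let $(y_j,p_j)$ and $(y_{j+1},q_j)$ be the values of $(y,p)$ at its beginning and end. Thus

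$$p_j=\sqrt{\tau_j}Z_j,\qquad S_j:=p_j-q_j=\sum_{k\le n:\ t_k\text{ in epoch }j}w_kv_k.$$

Put $\Omega=\sum_{k\le n}w_k$ and $\xi(t)=(p(t),v(y(t)))$. In what follows, $\lambda$ and $\psi$ always have the parameter of the current epoch. By (6), the independence of the $X_k$ and $t_n$, and $\mathbb Et_n=n+1$,

$$\mathbb E\,(J+2)(1+\Omega/n)\le C\log2n. \tag{7}$$

LEMMA 3. *The random variable*

$$\Sigma=\int_1^{t_n}\bigl(1-\lambda(\xi(t))\bigr)\,dt+\sum_{k\le n}(X_k-w_k)$$

*satisfies $\mathbb E\Sigma\le CL\log2n$.*

PROOF. We first describe the motion that would occur without step (ii). Let

$$Y_0=y_0,\quad Y_{j+1}=Y_j+m_jp_j,\qquad\sigma_0^2=\tau_0,\quad\sigma_{j+1}^2=\sigma_j^2+m_j^2\tau_j,$$

$$\beta_j=\frac{m_j\tau_j}{\sigma_{j+1}^2},\qquad\kappa_j^2=\frac{\tau_j\sigma_j^2}{\sigma_{j+1}^2}.$$

Write $\varphi_\sigma$ and $F_\sigma$ for the densities $\varphi$ and $F$ dilated by the factor $\sigma$. Completing the square gives

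$$\varphi_{\sigma_j}(Y_j)\,\varphi_{\sqrt{\tau_j}}(p_j)=\varphi_{\sigma_{j+1}}(Y_{j+1})\,\varphi_{\kappa_j}(p_j-\beta_jY_{j+1}).$$

Therefore

$$G:=\varphi_{\sigma_0}(y_0)\prod_{j=0}^J\varphi_{\sqrt{\tau_j}}(p_j)=\varphi_{\sigma_{J+1}}(Y_{J+1})\prod_{j=0}^J\varphi_{\kappa_j}(p_j-\beta_jY_{j+1}).$$

Since $\tau_j/\tau_{j-1}\le5/4$, we have $\sigma_j^2\ge4^j\tau_j/5$ for $j\le J$. It follows that

$$\kappa_j^2\ge\frac{\tau_j}6\ge9,\qquad\beta_j\le\frac{\sqrt{\tau_j}}{2\sigma_j}\le2^{1-j},\qquad\sigma_{J+1}\ge2^J.$$

An update of $p$ affects the velocity only until the end of its epoch. Hence $y_{j+1}-Y_{j+1}\in2^j\Omega B_0$, while $q_j-p_j\in\Omega B_0$. So $q_j-\beta_jy_{j+1}$ differs from $p_j-\beta_jY_{j+1}$ by an element of $3\Omega B_0\subset\kappa_j\Omega B_0$. Likewise $y_{J+1}-Y_{J+1}\in\sigma_{J+1}\Omega B_0$. By Lemma 2,

$$G':=F_{\sigma_{J+1}}(y_{J+1})\prod_{j=0}^JF_{\kappa_j}(q_j-\beta_jy_{j+1})\ \ge\ G\,e^{-(J+2)L(1+\Omega/n)}. \tag{8}$$

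A history of the first $n$ stages is specified by the times $t_k$, the weights $w_k$ and the vectors $y_0,p_0,\ldots,p_J$. For fixed times and weights, consider the map

$$(y_0,p_0,\ldots,p_J)\longmapsto(y_{J+1},q_0,\ldots,q_J).$$

It is a finite composition of maps of the forms $(y,p)\mapsto(y+up,p)$ and $(y,p)\mapsto(y,p-wv(y))$, each acting on $y$ and one of the velocities. These are Borel bijections, and by Fubini's theorem they preserve Lebesgue measure. Thus the initial and the final vectors define the same reference measure on histories.

Put $\lambda_k=\lambda(\xi_k-w_k\|v_k\|^2)$. This is the value of $\lambda(\xi(t_k))$ computed with the velocity just after update $k$. By (5), the conditional density of $w_k$ given the past is $\lambda_ke^{-X_k}$. Hence the history has density

$$\rho=G\,e^{-(t_n-1)}\prod_{k\le n}\lambda_ke^{-X_k}.$$

We next generate a history backwards. Draw $t_n$ from the density $t^{-2}$ on $(1,\infty)$. This determines $J$ and all the numbers $\sigma_j,\beta_j,\kappa_j$. Draw $y$ from $F_{\sigma_{J+1}}$, and run the motion $dy/dt=p$ backwards to time 1 under the following rules.

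- On entering epoch $j$, starting with $j=J$, draw $p$ from the density $F_{\kappa_j}(\,\cdot-\beta_jy)$.
- At time $t_n$, and thereafter at random times with hazard rate $\lambda((p,v(y)))$, replace $p$ by $p+wv(y)$. Here $w$ is a new unit exponential variable.

If exactly $n$ replacements occur, the outcome is a history as above. Its density is

$$\rho'=t_n^{-2}\,G'\exp\left\{-\int_1^{t_n}\lambda(\xi(t))\,dt\right\}\prod_{k<n}\lambda_k\prod_{k\le n}e^{-w_k}.$$

The total mass of $\rho'$ is at most 1, so $\mathbb E(\rho'/\rho)\le1$. By (8) and $\lambda_n<3/2$,

$$\frac{\rho'}\rho=\frac{G'e^\Sigma}{G\,t_n^2\lambda_n}\ge\frac23\exp\{\Sigma-(J+2)L(1+\Omega/n)-2\log t_n\}.$$

Jensen's inequality and (7) complete the proof. □

Combining the three lemmas with the energy balance gives the rate of convergence.

THEOREM. *Let $\mathscr G$ be a compact subset of the unit ball of $H$, and let $\bar f$ lie in its closed convex hull. The randomized relaxed algorithm satisfies, for every $n\ge1$,*

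$$\mathbb E\|f_n-\bar f\|^2\le C(\log2n)^3\,\frac{1+\Lambda(n)}{n^2}, \tag{9}$$

*where $C$ is an absolute constant.*

PROOF. Consider first a single run. Between updates, $U(y(t))$ is Lipschitz with derivative $\xi(t)$ almost everywhere. Update $k$ changes $\|p\|^2/2$ by $-\int_0^{w_k}(\xi_k-u\|v_k\|^2)\,du$. Divide these changes by the current $\tau$, and use $x/\tau=1-\lambda(x)+\psi(x)$ together with (5). We obtain

$$\sum_{j=0}^J\frac{U(y_{j+1})-U(y_j)+\frac12\|q_j\|^2-\frac12\|p_j\|^2}{\tau_j}=\Sigma+A, \tag{10}$$

where

$$A=\int_1^{t_n}\psi(\xi(t))\,dt-\sum_{k\le n}\int_0^{w_k}\psi(\xi_k-u\|v_k\|^2)\,du.$$

All the terms are integrable, since $|\psi(x)|\le1+|x|$ and $\|p(t)\|\le\max_{j\le J}\|p_j\|+\Omega$.

To bound $\mathbb EA$, put $t_0=1$ and condition on all the normal vectors and the first $k-1$ stages. Until the next update, $\psi(\xi(t))$ is then a known function $\chi(t-t_{k-1})$. The waiting time $\Delta=t_k-t_{k-1}$ is an independent unit exponential variable, so

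$$\mathbb E\int_0^\Delta\chi(u)\,du=\int_0^\infty e^{-u}\chi(u)\,du=\mathbb E\chi(\Delta).$$

Here $\chi(\Delta)=\psi(\xi_k)$. Thus the first integral in $A$ has the same mean as $\sum_{k\le n}\psi(\xi_k)$. Apply Lemma 1 conditionally at each stage. Since epoch $j$ contains $2^j$ Poisson points on average,

$$\mathbb EA\le\sum_{j\ge0}2^je^{-\tau_j/64}=\sum_{j\ge0}2^je^{-j-4}<1. \tag{11}$$

We now bound the left side of (10) from below. Since $U\ge0$ and $\tau_j$ is increasing, the terms involving $U$ have sum at least $-U(y_0)/\tau_0$. Moreover $U(y_0)/\tau_0=(Z_*,b)$ with $b=v(y_0)/\sqrt{\tau_0}\in B_0$. By (2) and Jensen's inequality, its mean is at most $\Lambda_0(1)+1/2\le L$.

For the remaining terms put $b_j=S_j/(2\sqrt{\tau_j})$, which lies in $\Omega B_0$. By direct expansion and Lemma 2,

$$\begin{aligned}
\frac{\|q_j\|^2-\|p_j\|^2}{2\tau_j}&=\frac{\|S_j\|^2}{4\tau_j}-2\log\frac{\varphi(Z_j-b_j)}{\varphi(Z_j)}\\
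&\ge\frac{\|S_j\|^2}{4\tau_j}-2\log\frac{F(Z_j)}{\varphi(Z_j)}-2L(1+\Omega/n).
\end{aligned}$$

The variables $\log(F(Z_j)/\varphi(Z_j))$ have nonpositive means and are independent of $J$. Take expectations in (10) and use (7), (11) and Lemma 3. This gives

$$\mathbb E\sum_{j=0}^J\frac{\|S_j\|^2}{\tau_j}\le CL\log2n. \tag{12}$$

Let $S=\sum_jS_j=\sum_{k\le n}w_kv_k$. When $t_n\le4n$ we have $\sum_{j\le J}\tau_j\le C(\log2n)^2$, and the Cauchy–Schwarz inequality bounds $\|S\|^2$ by this factor times the sum in (12). The event $t_n>4n$ has probability at most $(3e^{-2})^n$, and it is independent of the bound $\|S\|\le2\sum_{k\le n}X_k$. Hence

$$\mathbb E\Bigl\|\sum_{k\le n}w_kv_k\Bigr\|^2\le C(\log2n)^3(1+\Lambda(n)). \tag{13}$$

The same bound holds for $R_n=\sum_{k\le n}w_k(g_k-\bar f)$. This is immediate if $H_0=H$. Otherwise, consider the contribution of the first $m\le n_i$ stages of run $i$. Its component in $H_0$ is bounded by (13) with $m$ in place of $n$. Its orthogonal component has norm at most $1/n_i$ times the sum of these $m$ weights, and so has mean square at most $C$. Now add over the runs by Minkowski's inequality. Each completed run has $n_i\le n$, and the numbers $\log n_i$ grow geometrically. This proves the bound for $R_n$.

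Finally, (6) gives

$$\mathbb P\Bigl(\sum_{k\le n}w_k<n/3\Bigr)\le\mathbb P\Bigl(\sum_{k\le n}X_k<n/2\Bigr)\le e^{-n/8}.$$

Since $e_n\le2$ always, $\mathbb Ee_n^2\le9n^{-2}\mathbb E\|R_n\|^2+4e^{-n/8}$, and (9) follows. □

COROLLARY. *The same algorithm has the following rates.*

(a) *If $\log N(\varepsilon)=O(\varepsilon^{-1/s})$ with $s>1/2$, that is, if $B$ has entropy numbers $O(m^{-s})$, then*

$$(\mathbb Ee_n^2)^{1/2}=O\bigl(n^{-2s/(2s+1)}(\log n)^{3/2}\bigr).$$

(b) *If $\log N(\varepsilon)=O(\log^a(1/\varepsilon))$ with $a>0$, then*

$$(\mathbb Ee_n^2)^{1/2}=O\bigl(n^{-1}(\log n)^{(a+3)/2}\bigr).$$

(c) *If $\mathscr G$ spans a space of dimension $D\ge1$, then*

$$(\mathbb Ee_n^2)^{1/2}\le C\sqrt D\,(\log2n)^2/n.$$

PROOF. In (3) take $\varepsilon=n^{-2s/(2s+1)}$ for (a), which gives $\Lambda(n)=O(n^{2/(2s+1)})$. Take $\varepsilon=1/n$ for (b) and (c), using $N(u)\le(1+2/u)^D$ in the last case. □

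The exponent in (a) is smaller than the exponent $s$ of the orthogonal greedy algorithm. We do not know whether it is the best possible at our cost per stage. To reach the error $\varepsilon$, and ignoring logarithms, the bounds for the three methods require the following numbers of vector operations outside the searches:

- $\varepsilon^{-2}$ for the algorithm of [12];
- $\varepsilon^{-2/s}$ for the orthogonal algorithm with Gram–Schmidt updates;
- $\varepsilon^{-1-1/(2s)}$ for the present algorithm.

The last is the smallest when $1/2<s<3/2$.

Note also that our searches are exact searches of $\mathscr G$ itself, and that $e_n$ need not decrease at every stage. For very large dictionaries (9) is weaker than the bound of [12]. Running both algorithms and reporting the better approximation secures both bounds.

## 4. Applications to regression and neural networks

Suppose that $\mathscr G$ can be covered by $O(\varepsilon^{-V})$ balls of radius $\varepsilon$. Theorem 2.6.9 of [21] then gives $\log N(\varepsilon)=O(\varepsilon^{-2V/(V+2)})$. By part (a) of the corollary,

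$$(\mathbb Ee_n^2)^{1/2}=O\bigl(n^{-1/2-1/(2V+2)}(\log n)^{3/2}\bigr). \tag{14}$$

In the examples below, dictionaries are replaced by their closures and targets are rescaled as necessary.

Consider first the trigonometric ridge expansions of [12]. Let $H=L_2(P)$, where $P$ is an absolutely continuous law on $R^d$ with finite second moment. Let $\bar f$ be integrable, with Fourier transform $\hat f$ satisfying

$$\int(1+|\omega|)^\gamma|\hat f(\omega)|\,d\omega<\infty\qquad\text{for some }\gamma>0.$$

By Fourier inversion, a positive multiple of $\bar f$ lies in the closed convex hull of the functions $(1+|\omega|)^{-\gamma}\cos(\omega^tx+b)$. Those with $|\omega|>\varepsilon^{-1/\gamma}$ are within $\varepsilon$ of zero, and the dependence on $(\omega,b)$ is Lipschitz in $L_2(P)$. So (14) holds with $V=d+1+d/\gamma$. Thus any positive Fourier moment improves the exponent $1/2$.

More is true if $\hat f$ vanishes outside a ball $|\omega|\le R$ and $P$ has bounded support. Take $\mathscr G=\{\cos(\omega^tx+b):|\omega|\le R\}$. Taylor polynomials of degree $O(\log(1/\varepsilon))$ approximate all of $B$ within $\varepsilon$, so $\log N(\varepsilon)=O(\log^{d+1}(1/\varepsilon))$. Part (b) gives

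$$(\mathbb Ee_n^2)^{1/2}=O\bigl(n^{-1}(\log n)^{d/2+2}\bigr). \tag{15}$$

No sequence of the form (1) from this dictionary improves (15) by a power of $n$, for any such $\bar f\ne0$. Indeed, (1) implies

$$\alpha_n\|g_n-\bar f\|\le e_n+e_{n-1}.$$

Suppose that $\sum e_n<\infty$. Then either $\bar f\in\mathscr G$, or $\sum\alpha_n<\infty$ by compactness. In the second case the coefficients of $f_n$ converge in $\ell_1$, because stage $n$ changes them by at most $2\alpha_n$. With $f_0=0$, it follows in both cases that $\bar f$ agrees $P$-almost everywhere with an absolutely convergent sum of cosines of bounded frequency. Both functions are analytic, so they agree everywhere. This is impossible, since one has an absolutely continuous Fourier transform and the other a purely atomic one. Hence $\sum e_n=\infty$ for every such sequence, random or not.

We close with networks having one hidden layer. Let the activation $h:R\to[0,1]$ be monotone, let $P$ be any law on $R^d$, and take $\mathscr G=\{\pm h(a^tx-t)\}$ with unrestricted $a$ and $t$. For each sign this class has pseudodimension at most $d+1$. Haussler's bound [11] gives $O(\varepsilon^{-(d+1)})$ for its covering numbers in $L_1(P)$, and hence $V=2(d+1)$ in $L_2(P)$. For every $\bar f$ in the closed convex hull, and in particular for the networks with summable coefficients considered in [12], (14) becomes

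$$(\mathbb Ee_n^2)^{1/2}=O\bigl(n^{-(d+2)/(2d+3)}(\log n)^{3/2}\bigr).$$

For the activation $\max(0,x)^k$ on the unit ball, with Lebesgue measure, unit directions and bounded biases, the entropy exponent is $s=1/2+(2k+1)/(2d)$ by [20]. The corollary then gives the exponent $(d+2k+1)/(2d+2k+1)$. In both cases the network grows by one neuron per stage, and its output weights remain bounded in $\ell_1$.
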